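# WORST-CASE AMPLIFICATION OF GAUSSIAN NOISE IN THE CONVEX RECOVERY OF LOW-RANK AND SPARSE COMPONENTS OF MATRICES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Minimizing the nuclear norm plus $\tau$ times the $l_1$ norm separates an incoherent low-rank $n\times n$ matrix from random outliers exactly. When dense noise is present, the data constraint is relaxed to a ball of radius $\delta$. The classical error bound for this model is of order $n\delta$, and experiments with Gaussian noise have suggested that the factor $n$ can be removed.

We show that this factor is sharp up to logarithms, even for independent Gaussian noise. Suppose that the sampling rate and $\tau\sqrt n$ are fixed, the outlier rate is small, and $\delta$ is at least the norm of the noise and at most of order $n$ times that norm. For $\log^4n\lesssim r\lesssim n/\log^4n$, we construct matrices of rank at most $r$ that satisfy the hypotheses for exact recovery and for which, with high probability, every minimizer has Frobenius error at least $cr\delta/\log^6n$. These matrices are ill-conditioned if the outliers are absent or have fair signs. They can have condition number one if the signs have a vanishing bias.

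We also show that tuning cannot restore the optimal rate. For noise of variance $\sigma^2$, a fixed rate of large outliers and even $r\in[\sqrt n,cn]$, there is an ill-conditioned incoherent matrix of rank $r$ for which the error is at least $c\sigma r^{3/2}$ for all $\tau$ and $\delta$ simultaneously. This exceeds the oracle rate $\sigma\sqrt{rn}$ by a factor of order $r/\sqrt n$.

**Key words.** Matrix recovery, principal component pursuit, sparse, low rank, Gaussian noise, stability, lower bound.

**AMS subject classifications.** 90C25, 90C31, 62H25, 60B20

## 1. Introduction.

Consider a data matrix $C=A^*+E^*+F\in\mathbb R^{n\times n}$, where $A^*$ has low rank, $E^*$ consists of sparse outliers and $F$ is dense noise. Only the entries in a set $\Omega$ are observed, and $P_\Omega$ sets the others to zero. Tao and Yuan [12] proposed to recover the two components from the model
$$\min_{A,E}\ \|A\|_*+\tau\|E\|_1\quad\text{s.t.}\quad\|P_\Omega(C-A-E)\|_F\le\delta,\tag{1.1}$$
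or from its penalized form
$$\min_{A,E}\ \|A\|_*+\tau\|E\|_1+\frac1{2\nu}\|P_\Omega(C-A-E)\|_F^2.\tag{1.2}$$
They developed splitting methods for both models and observed accurate recovery under Gaussian noise, with $\tau=1/\sqrt n$ and ranks up to $n/10$. Their evidence for the models was numerical. This paper asks whether the hypotheses that guarantee exact recovery also guarantee such accuracy.

Let $U\Sigma V^T$ be the compact singular value decomposition of $A^*$, and let $r$ be its rank. The matrix is called $\mu$-incoherent if
$$\max_i\|U^Te_i\|^2\le\frac{\mu r}n,\qquad\max_j\|V^Te_j\|^2\le\frac{\mu r}n,\qquad\|UV^T\|_\infty\le\frac{\sqrt{\mu r}}n,\tag{1.3}$$
where $\|\cdot\|_\infty$ is the largest absolute entry. Following the work in [4], it was proved in [3] that (1.1) with complete observation, $F=0$, $\delta=0$ and $\tau=1/\sqrt n$ corrects a small constant fraction of randomly located outliers with high probability, provided that
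$$\mu r\le cn/\log^2n.\tag{1.4}$$
Nothing is assumed about the singular values. Under the same hypotheses, Zhou, Li, Wright, Candès and Ma [16] showed that a solution $(\hat A,\hat E)$ satisfies
$$\|\hat A-A^*\|_F+\|\hat E-E^*\|_F\le Kn\delta\qquad\text{whenever }\|F\|_F\le\delta.\tag{1.5}$$
On the basis of their experiments, they raised the possibility of removing the dependence on $n$. For Gaussian noise of variance $\sigma^2$, the bound (1.5) is of order $\sigma n^2$. The noise itself has norm about $\sigma n$, and an oracle that knows $E^*$ achieves the order $\sigma\sqrt{rn}$.

This gap has been closed under additional assumptions. Chen, Fan, Ma and Yan [6] obtained the oracle rate for (1.2) when $A^*$ is well-conditioned, its singular values are well above the noise, the outliers are sufficiently rare and have fair signs, and the sampling rate exceeds $\mu^2r^2/n$ by logarithmic factors. The last condition confines the rank to $r\ll\sqrt n$. The estimators in [1, 7, 8] have extra entrywise constraints, and their error bounds depend on the size of the entries of $A^*$.

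In the negative direction, the closest work is that of Krahmer and Stöger [9]. They showed that dimension factors are intrinsic to the descent cones of matrix completion and blind deconvolution under adversarial noise. Also, Chen [5] gave a planted clique argument that the last condition in (1.3) cannot be dropped when the rank exceeds $\sqrt n$. Our examples satisfy all of (1.3), our noise is Gaussian, and our bounds concern the actual minimizers.

We prove two results for a fixed sampling rate and $n\to\infty$.

The first (Theorem 4.3) is that the restriction $r\lesssim\sqrt n$ cannot be removed from any oracle-rate guarantee that is uniform in the singular values. For a fixed rate of large outliers and even $r\in[\sqrt n,cn]$, there is a matrix with $\mu=O(\log n)$ for which (1.1) has error at least $c\sigma r^{3/2}$. This holds even if $\tau$ and $\delta$ are chosen with knowledge of $A^*$ and of the data.

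The second (Theorem 5.4) concerns the usual tuning, in which $\tau\sqrt n$ is constant and the true pair is feasible. For a small outlier rate, $\delta\le\sigma n^2$ and $8\log^4n\le r\le cn/\log^4n$, the error can be as large as $cr\delta/\log^6n$. Hence **the bound (1.5) is sharp up to logarithmic factors, already for Gaussian noise**. In particular, a bound of order $\sqrt n\,\delta$, such as the one quoted in [6] from [14, Theorem 4], cannot hold for all matrices satisfying (1.4). For (1.2) with $\tau\nu$ a large constant multiple of $\sigma$ and fair signs, we also prove a matching upper bound, so that the worst-case error at rank $r$ is $\sigma rn$ up to logarithms.

Both results have the same source. If some singular values of $A^*$ lie below the noise, the nuclear norm is locally governed by the large ones alone. Their tangent space can contain the sum of a dense matrix, along which the objective decreases, and a sparse matrix with very large entries. The $l_1$ penalty on the sparse matrix is smaller than the decrease, so the minimizer accepts it. In Section 5 we chain three such sparse matrices and thereby force a large error onto a polylogarithmic number of entries.

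Section 2 fixes the observation model and collects some tools, and Section 3 eliminates the sparse variable. Section 4 treats arbitrary parameters. Section 5 determines the amplification under the usual tuning. Section 6 states the conclusions and the remaining questions.

## 2. Preliminaries.

Throughout, $n$ is even and large, and the data are generated independently over the entries as follows.

- Each index belongs to $\Omega$ with a fixed probability $p\in(0,1]$.
- Each index of $\Omega$ belongs to the outlier set $\Gamma$ with a fixed probability $\rho$.
- $E^*$ vanishes outside $\Gamma$ and equals $\pm L$ on $\Gamma$, where $L:=\sigma n^4$. The signs are fair unless stated otherwise.
- $F$ has $N(0,\sigma^2)$ entries and is independent of $(\Omega,E^*)$.

We also put $S:=\sigma n^{10}$. The abbreviation w.h.p. means with probability tending to one, uniformly in $r$ and $\sigma$. The letters $c$ and $K$ denote positive constants that depend only on the parameters declared fixed. The spectral norm is $\|\cdot\|$. A *frame* is a matrix with orthonormal columns. The *first half* and the *second half* of $\mathbb R^n$ are the spans of the first and the last $n/2$ coordinate vectors.

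Given two subspaces of $\mathbb R^n$ with orthogonal projections $\Pi$ and $\Pi'$, the associated tangent space $T$ is defined by $P_{T^\perp}X=(I-\Pi)X(I-\Pi')$. We say that $T$ has *order* $k$ and *leverage* $a$ if both projections have rank at most $k$ and diagonal entries at most $a$. In this case
$$\|P_TX\|_F\le\sqrt{2k}\,\|X\|,\qquad\|P_T(e_ie_j^T)\|_F^2\le2a.\tag{2.1}$$

Let $Z=UV^T$, where $U$ and $V$ are frames with $k$ columns, and let $T$ be associated with their ranges. Define
$$f_Z(H):=\langle Z,H\rangle+\|P_{T^\perp}H\|_*=\max\{\langle Z+X,H\rangle:\ X\in T^\perp,\ \|X\|\le1\}.\tag{2.2}$$
This function is subadditive and is $1$-Lipschitz with respect to the nuclear norm.

**LEMMA 2.1.** *For every $H$,*
$$0\le\|SZ+H\|_*-Sk-f_Z(H)\le\|H\|_F^2/S.$$

*Proof.* The first inequality follows from (2.2), because $\|Z+X\|\le1$ there. For the second, put
$$X_1=\sqrt S\,U+HV/\sqrt S,\qquad X_2=\sqrt S\,V+(I-VV^T)H^TU/\sqrt S.$$
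Then
$$SZ+H=X_1X_2^T+P_{T^\perp}H-HVU^TH(I-VV^T)/S.$$
We have
$$\|X_1X_2^T\|_*\le\tfrac12(\|X_1\|_F^2+\|X_2\|_F^2)\le Sk+\langle Z,H\rangle+\|H\|_F^2/(2S).$$
The last term of the decomposition has nuclear norm at most $\|HV\|_F\|H(I-VV^T)\|_F/S\le\|H\|_F^2/(2S)$. □

The next lemma collects standard estimates.

**LEMMA 2.2.** *For each fixed $d$ there is a constant $K$ such that each of the following holds with probability at least $1-n^{-d}$.*

1. *If $O$ is a Haar orthogonal $k\times k$ matrix and $x,y$ are fixed, then $|x^TOy|\le K\|x\|\|y\|\sqrt{(\log n)/k}$.*
2. *If $\Pi$ is a uniformly random projection of rank $m$ in $\mathbb R^k$ and $\log^2n\le m\le k\le n$, then $\|\Pi-\frac mkI\|_\infty\le K\sqrt{m\log n}/k$.*
3. *If $R\in\mathbb R^{n\times n}$ has independent centered entries bounded by $2$ with variances at most $v$, and $T$ is fixed with leverage $a$, then $\|R\|\le K(\sqrt{vn}+\sqrt{\log n})$ and $\|P_TR\|_\infty\le K\sqrt{a\log n}$.*

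*The bounds in assertion 3 also hold in expectation.*

*Proof.* For assertion 1, see [13, Theorem 3.4.6]. Assertion 2 follows from [13, Lemma 5.3.2], applied to the vectors $e_i$ and $e_i\pm e_j$. The spectral bound follows from [2, Corollary 3.12 and Remark 3.13]. The entrywise bound follows from (2.1), Hoeffding's inequality and a union bound. □

## 3. Reformulation and optimality.

In this section we eliminate $E$. The low-rank part $\hat A$ of any solution of (1.1) minimizes $\|A\|_*+g(C-A)$, where
$$\begin{aligned}g(X)&:=\min\{\tau\|E\|_1:\ \|P_\Omega(X-E)\|_F\le\delta\}\\&\phantom{:}=\max\{\langle\Lambda,X\rangle-\delta\|\Lambda\|_F:\ \Lambda=P_\Omega\Lambda,\ \|\Lambda\|_\infty\le\tau\}.\end{aligned}\tag{3.1}$$
The second expression is the Fenchel dual of the first. It shows that $g$ is $\tau$-Lipschitz with respect to $\|\cdot\|_1$.

For $h>0$, let $[x]_h:=\max\{-h,\min\{x,h\}\}$, applied to matrices entrywise. The Huber function is
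$$\ell_h(x):=\min_e\Big\{|e|+\frac{(x-e)^2}{2h}\Big\}=\begin{cases}x^2/(2h),&|x|\le h,\\|x|-h/2,&|x|>h.\end{cases}$$
The minimum is attained when $x-e=[x]_h$. As is well known (see, e.g., [14]), model (1.2) therefore amounts to minimizing $\|A\|_*+\tau\sum_\Omega\ell_h(C_{ij}-A_{ij})$ with $h=\tau\nu$.

**LEMMA 3.1.**

1. *For every $h>0$,*
$$g(X)\ge\tau\sum_\Omega\ell_h(X_{ij})-\frac{\tau\delta^2}{2h},$$
*with equality if $\|P_\Omega[X]_h\|_F=\delta$.*
2. *Let $0\ne\Lambda\in\partial g(X)$ and $h:=\tau\delta/\|\Lambda\|_F$. If $h>0$, then $\Lambda=(\tau/h)P_\Omega[X]_h$. If $h=0$, then $\Lambda_{ij}=\tau\,\mathrm{sign}(X_{ij})$ whenever $(i,j)\in\Omega$ and $X_{ij}\ne0$.*

*Proof.* For assertion 1, add the nonpositive quantity $\frac\tau{2h}(\|P_\Omega(X-E)\|_F^2-\delta^2)$ to the first objective in (3.1), and then drop the constraint. In the case of equality, use $E=P_\Omega(X-[X]_h)$.

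For assertion 2, note that $\Lambda$ attains the maximum in (3.1). Hence, on $\Omega$, the matrix $X-(h/\tau)\Lambda$ is normal to the box $\{\|\cdot\|_\infty\le\tau\}$ at $\Lambda$. This is the assertion. □

## 4. A lower bound for all choices of the parameters.

In this section $p,\rho\in(0,1]$ are fixed, and $r=2m$ satisfies $\sqrt n\le r\le cn$.

### 4.1. Construction.

Define $b$, $\tau_0$, $\alpha\in(0,\pi/2)$, $\eta$ and $\xi$ by
$$b=\lfloor n/r\rfloor,\quad\tau_0=\frac2{\sqrt{p\rho n}},\quad\tan\alpha=20\tau_0b,\quad\eta=\frac{\sigma\sqrt n}4,\quad\xi=\frac{\eta\sqrt m}{40\tan\alpha}.$$
Thus $\xi$ is of order $\sigma r^{3/2}$.

Let the columns of $P$ be the normalized indicators of $m$ disjoint sets of $b$ coordinates in the first half. Let $Q$ be a Haar frame with $m$ columns in the second half. Let $G\in\mathbb R^{n\times m}$ vanish in its first $n/2$ rows and have independent $N(0,2/n)$ entries in the others. Then $Q':=G(G^TG)^{-1/2}$ is also a Haar frame in the second half. We take $Q$, $G$ and $(\Omega,E^*,F)$ to be independent. Put
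$$U=P\sin\alpha+Q\cos\alpha,\qquad\bar U=P\cos\alpha-Q\sin\alpha,$$
$$V=P\cos\alpha+Q'\sin\alpha,\qquad\bar V=-P\sin\alpha+Q'\cos\alpha,$$
and
$$Z=UV^T,\qquad A^*=SZ+\sigma\bar U\bar V^T.\tag{4.1}$$
This matrix has rank $r$, and its polar factor is
$$UV^T+\bar U\bar V^T=PQ'^T+QP^T.$$
The rows of $P$ have norm at most $b^{-1/2}$. By Lemma 2.2, $A^*$ is therefore $K\log n$-incoherent w.h.p.

### 4.2. Error bound.

We first treat small $\tau$. The proof compares two copies of the noise with the same distribution, so it needs no description of the minimizer.

**LEMMA 4.1.** *W.h.p., for all $\tau\in(0,\tau_0]$ and $\delta\ge0$, every solution of (1.1) satisfies $\|\hat A-A^*\|_F>\xi$.*

*Proof.* Put $J(H):=f_Z(H)+g(F+E^*-H)$. By Lemma 2.1, the reduced objective at $A^*+H$ differs from $Sm+J(H)$ by at most $\sigma m+\|H\|_F^2/S$. This is $o(\eta m)$ when $\|H\|_F\le\sigma n^2$. It therefore suffices to find $\bar H$ with $\|\bar H\|_F\le\sigma n^2$ and
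$$J(\bar H)\le J(H)-\eta m/2\qquad\text{whenever }\|H\|_F\le\xi.\tag{4.2}$$

We begin by removing the dependence on $G$ inside this ball. Let $Z_0:=UP^T$. Let $O$ be the rotation with $OP=V$ and $OQ'=\bar V$ that fixes the orthogonal complement of these frames. Then $f_Z(H)=f_{Z_0}(HO)$ and $\|O-I\|_F\le\alpha\sqrt{2m}$. Hence, for $\|H\|_F\le\xi$,
$$|f_Z(H)-f_{Z_0}(H)|\le\|H\|_F\|O-I\|_F\le\eta m/20.\tag{4.3}$$
Define
$$\Phi(X):=\min_{\|H\|_F\le\xi}\{f_{Z_0}(H)+g(X+E^*-H)\}.$$
This function is determined by $(Q,\Omega,E^*,\tau,\delta)$. By (4.3),
$$J(H)\ge\Phi(F)-\eta m/20\qquad\text{whenever }\|H\|_F\le\xi.\tag{4.4}$$

Next we construct the second copy of the noise. Let $\Pi$ be the projection onto the second half, and put $F':=F+\eta PG^T$. The nonzero entries of $P^TF'\Pi$ are independent Gaussians of variance $\sigma^2+2\eta^2/n=9\sigma^2/8$. They are independent of $F'-PP^TF'\Pi=F-PP^TF\Pi$. Therefore, with
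$$\Delta:=\big(1-\sqrt{8/9}\big)PP^TF'\Pi,\qquad\tilde F:=F'-\Delta,$$
the matrix $\tilde F$ has the same distribution as $F$ and is independent of $(Q,\Omega,E^*)$.

Since $\Delta=(\sqrt{9/8}-1)PP^T\tilde F\Pi$, we have $\|\Delta\|_F\le\sigma\sqrt{mn}/16$ w.h.p., and $\Delta$ has rank at most $m$. Also, the singular values of $G$ are $1+O(\sqrt{m/n})$ w.h.p. [13, Theorem 4.6.1]. Thus, for $r\le cn$, w.h.p.
$$\|\Delta\|_*\le\eta m/4,\qquad\|G-Q'\|_*\le m/20.\tag{4.5}$$

We claim that w.h.p.
$$|\Phi(F)-\Phi(\tilde F)|\le\eta m/20\qquad\text{for all }\tau\le\tau_0,\ \delta\ge0.\tag{4.6}$$
Condition on $(Q,\Omega,E^*)$. For fixed $(\tau,\delta)$, the two values have the same expectation, and $\Phi$ is $\tau_0n$-Lipschitz in the Frobenius norm. By Gaussian concentration [13, Theorem 5.2.2], they differ by more than $\eta m/40$ with probability at most $4e^{-cm^2}$.

W.h.p., all arguments of $g$ that occur in $\Phi(F)$ and $\Phi(\tilde F)$ have Frobenius norm at most $\sigma n^6$. For such arguments, $g$ is $\sigma n^7$-Lipschitz in $\tau$, is $\tau_0n$-Lipschitz in $\delta$, and vanishes for $\delta\ge\sigma n^6$. A union bound over a grid of $n^{O(1)}$ pairs $(\tau,\delta)$ now proves (4.6).

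Finally, let $H^0$ attain $\Phi(\tilde F)$, put $t:=\eta/\tan\alpha$, and set
$$\bar H:=H^0+\Delta-\eta PG^T-tPP^T.$$
Then $\|\bar H\|_F\le\sigma n^2$. We have $F-\bar H=\tilde F-H^0+tPP^T$ and $\|PP^T\|_1=mb$, so
$$g(F+E^*-\bar H)\le g(\tilde F+E^*-H^0)+\eta m/20.$$
The matrix $-tPP^T-\eta PQ'^T=-(t/\cos\alpha)PV^T$ lies in the tangent space of $Z$. The value of $f_Z$ at this matrix is $-(t/\cos\alpha)\langle U,P\rangle=-\eta m$. Subadditivity, (4.3) and (4.5) now give
$$J(\bar H)\le\Phi(\tilde F)+\Big(\frac1{20}+\frac1{20}+\frac14+\frac1{20}-1\Big)\eta m=\Phi(\tilde F)-\frac35\eta m.$$
Together with (4.4) and (4.6), this proves (4.2). □

For large $\tau$, the outliers cause the failure.

**LEMMA 4.2.** *W.h.p., for all $\tau>\tau_0$ and $\delta\ge0$, every solution of (1.1) satisfies $\|\hat A-A^*\|_F>\sigma n^2$.*

*Proof.* By Chebyshev's inequality, w.h.p.
$$|\Gamma|\ge p\rho n^2/2,\qquad\|F\|_F\le\sigma n^2,\qquad|\langle\mathrm{sign}(E^*),Z\rangle|\le\sqrt m\log n.$$
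Suppose that $\|\hat A-A^*\|_F\le\sigma n^2$, and put $X:=C-\hat A$. Then $\|X-E^*\|_F\le2\sigma n^2\le L/2$.

By optimality there is $\Lambda\in\partial\|\hat A\|_*\cap\partial g(X)$. It satisfies $\|\Lambda\|\le1$, and hence $\|\Lambda\|_F^2\le n$. From $\langle\Lambda,\hat A\rangle=\|\hat A\|_*$ we get
$$\langle\Lambda,Z\rangle\ge m-2\|\hat A-SZ\|_*/S\ge m/2.\tag{4.7}$$
In particular $\Lambda\ne0$. Let $h$ be as in assertion 2 of Lemma 3.1.

If $h\le L/2$, then $|\Lambda_{ij}|=\tau$ on $\Gamma$. This gives $\|\Lambda\|_F^2\ge\tau^2|\Gamma|>n$, a contradiction.

If $h>L/2$, put $y:=\tau\min\{1,L/h\}$. Then $\tau/h\le2y/L$, and therefore
$$\|\Lambda-y\,\mathrm{sign}(E^*)\|_F\le(\tau/h)\|X-E^*\|_F\le y.$$
It follows that $y(\sqrt{|\Gamma|}-1)\le\sqrt n$, so $y\le K/\sqrt n$. Hence $\langle\Lambda,Z\rangle\le y\sqrt m(\log n+1)=o(m)$, which contradicts (4.7). □

The two lemmas together give the main result of this section.

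**THEOREM 4.3.** *Fix $p,\rho\in(0,1]$. For large $n$ and every even $r\in[\sqrt n,cn]$, there is a deterministic $K\log n$-incoherent matrix $A^*$ of rank $r$, with nonzero singular values $\sigma$ and $\sigma n^{10}$, that has the following property. W.h.p., simultaneously for all $\tau>0$ and $\delta\ge0$, every solution of (1.1) satisfies*
$$\|\hat A-A^*\|_F\ge c\,\sigma r^{3/2}=c\,\frac r{\sqrt n}\cdot\sigma\sqrt{rn}.$$

*Proof.* The random matrix (4.1) is incoherent and satisfies the conclusions of Lemmas 4.1 and 4.2 w.h.p. It is independent of $(\Omega,E^*,F)$. By Fubini's theorem, some incoherent realization satisfies these conclusions with conditional probability tending to one. □

**Remark.** A solution of (1.2), or of the square-root model in [15], solves (1.1) with $\delta$ equal to the norm of its own residual. The theorem thus covers these models for all values of their parameters.

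**Remark.** Let $p=1$, let $\rho$ be small and let $r\le n/\log^4n$. Then (1.4) holds, and the rate $\sigma\sqrt{rn}$ is attainable from the same data. Indeed, (1.5) bounds the error of $\hat E$ by $O(\sigma n^2)=o(L)$, so rounding to multiples of $L$ recovers $E^*$. The best rank-$r$ approximation of $C-E^*$ then has error at most $2\sqrt{2r}\|F\|=O(\sigma\sqrt{rn})$ w.h.p.

## 5. The amplification under the usual tuning.

In this section $\tau=\kappa/\sqrt n$, where $\kappa>0$ and $p\in(0,1]$ are fixed. The signs of the outliers are independent but may be biased, and we put
$$W:=-\tau\,\mathbb E\,\mathrm{sign}(E^*).$$
Thus $W=0$ for fair signs. For $h>0$ we write $\lambda:=h/(\tau p)$ and
$$\mathcal D_h(H):=\tau\sum_\Omega\big[\ell_h(F_{ij}+E^*_{ij}-H_{ij})-\ell_h(F_{ij}+E^*_{ij})\big]-\langle W,H\rangle.$$

### 5.1. Estimates for the loss.

Let $\theta:=(\log n)^{-1/4}$ and $\varphi:=\theta\ell_\theta$. This function is convex and $\theta$-Lipschitz, and it equals $x^2/2$ on $[-\theta,\theta]$. For $y>0$ and $|z|\le\theta y$, it satisfies
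$$zx+y\varphi(x)\ge-z^2/(2y)\qquad\text{for all }x.\tag{5.1}$$
For a matrix we write $\varphi(H):=\sum_{i,j}\varphi(H_{ij})$. The next lemma uses symmetrization and contraction, as in the analysis of matrix completion in [11].

**LEMMA 5.1.** *Let $T$ have order $k$ and leverage $\log^{-2}n$. Let $\Omega_0$ contain each index independently with probability $q$. For fixed $K_1$, put*
$$\mathcal K:=\{H:\ \varphi(H)+\sqrt n\,\|P_{T^\perp}H\|_*\le K_1kn\}.$$
*Then w.h.p.*
$$\sup_{H\in\mathcal K}\Big|\sum_{\Omega_0}\varphi(H_{ij})-q\varphi(H)\Big|=o(kn).$$

*Proof.* Let $R$ be a matrix of independent fair signs. The contraction principle [10, Theorem 4.12] says that applying $1$-Lipschitz functions vanishing at zero to the coordinates at most doubles the expected absolute supremum of a Rademacher sum. After symmetrization, the expectation of our supremum is therefore at most $4\theta\,\mathbb E\sup_{\mathcal K}|\langle R,H\rangle|$.

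Split $H=H_1+H_2$, where $H_1$ contains the entries of modulus at most $\theta$. Then $\|H_1\|_F^2\le2\varphi(H)$ and $\|H_2\|_1\le2\varphi(H)/\theta$. Moreover,
$$|\langle R,H\rangle|\le\|R\|\,\|P_{T^\perp}H\|_*+\|P_TR\|_F\|H_1\|_F+\|P_TR\|_\infty\|H_2\|_1.$$
By (2.1) and Lemma 2.2, the expectation is $O\big((\theta+\log^{-1/2}n)kn\big)$. Markov's inequality completes the proof. □

**LEMMA 5.2.** *There are $K_0\ge1$ and $\rho_0>0$, depending only on $p$ and $\kappa$, with the following property. Let $\rho\le\rho_0$, and let $T$ be fixed with order $k$ and leverage $\log^{-2}n$. Then w.h.p., for all $h\in[K_0\sigma,\sigma n^3]$ and all $H$,*
$$\mathcal D_h(H)\le\frac{\|H\|_*}{100}+\frac{\|P_\Omega H\|_F^2}{2p\lambda}.\tag{5.2}$$
*On the same event, for all $B$ with $\|B\|_F^2\le4k$ and $\|B\|_\infty\le\tau\theta^2$,*
$$\langle B,H\rangle+\|P_{T^\perp}H\|_*+\mathcal D_h(H)\ge-\lambda\Big(\frac{\|B\|_F^2}2+\frac k{100}\Big).\tag{5.3}$$

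*Proof.* Put
$$\Psi_h:=\mathrm{sign}(E^*)+h^{-1}P_{\Omega\setminus\Gamma}[F]_h+W/\tau.$$
W.h.p. $\|F\|_\infty\le\sigma n$, and then $\nabla\mathcal D_h(0)=-\tau\Psi_h$ for all $h$ in the stated range. The entries of $\Psi_h$ are independent, centered and bounded by $2$, with variances at most $\rho_0+K_0^{-2}$. They are also $\sigma^{-1}$-Lipschitz in $h$.

Let $\varepsilon\in(0,1/100]$ be a small absolute constant. Apply Lemma 2.2 on a grid of values of $h$ with spacing $\sigma/n^2$. For large $K_0$ and small $\rho_0$, we obtain w.h.p., for all $h$,
$$\tau\|\Psi_h\|\le\varepsilon,\qquad\|P_T\Psi_h\|_\infty\le K\theta^2.\tag{5.4}$$
Since $\ell_h'$ is $h^{-1}$-Lipschitz, (5.2) follows.

Let $\Omega_0:=\{(i,j)\in\Omega\setminus\Gamma:\ |F_{ij}|\le K_0\sigma/2\}$. We may assume that its inclusion probability $q$ is at least $(1-\varepsilon)p$. For $|x|\le h/2$ we have
$$\ell_h(x-hy)-\ell_h(x)+\ell_h'(x)hy\ge h\varphi(y).$$
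Indeed, equality holds for $|y|\le\theta$, the left side is convex, and the right side continues affinely. For every other $x$ the left side is nonnegative.

Put $\tilde B:=B-\tau P_T\Psi_h$. By (5.4), the left side of (5.3), evaluated at $hH$, is at least $h\mathcal R(H)$, where
$$\mathcal R(H):=\langle\tilde B,H\rangle+\tfrac12\|P_{T^\perp}H\|_*+\tau\sum_{\Omega_0}\varphi(H_{ij}).$$
Here $\|\tilde B\|_F\le\|B\|_F+\varepsilon\sqrt{2k}$ and $\|\tilde B\|_\infty=o(\tau\theta)$. Since $\tau kn=\kappa^2k/\tau$, Lemma 5.1 gives, on $\mathcal K$,
$$\mathcal R(H)\ge\langle\tilde B,H\rangle+\tau q\varphi(H)+\tfrac12\|P_{T^\perp}H\|_*-o(k/\tau).\tag{5.5}$$

On the boundary of $\mathcal K$, we use (5.1) with $y=\tau q/2$ and find
$$\mathcal R(H)\ge-\frac{\|\tilde B\|_F^2}{\tau q}+\frac{K_1k}{2\tau}\min\{q\kappa^2,\kappa\}-o(k/\tau).$$
This is positive if $K_1$ is a large constant. As $\mathcal R$ is convex and $\mathcal R(0)=0$, it is positive outside $\mathcal K$ as well.

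Inside $\mathcal K$, we use (5.5) and (5.1) with $y=\tau q$ and obtain
$$\mathcal R(H)\ge-\frac{(\|B\|_F+\varepsilon\sqrt{2k})^2}{2\tau(1-\varepsilon)p}-o(k/\tau).$$
Because $\|B\|_F^2\le4k$, this implies (5.3) when $\varepsilon$ is small enough. □

### 5.2. Construction.

Let $8\log^4n\le r\le cn/\log^4n$ and $b:=\lceil\log^4n\rceil$. Let $N\ge1$ be the largest integer with $7bN^2\le r$, and put
$$m_j:=bN^j\ \ (j=0,1,2),\qquad m:=m_2,\qquad\zeta:=200\tau b,\qquad\omega:=(N+1)\zeta.$$
Then $r/28\le m\le r/7$ and $\zeta=o(1)$. If $c$ is small, we also have $5mb\le n/2$ and $\omega\le1$.

Take normalized indicators of disjoint sets of $b$ coordinates in the first half. Divide them into three groups of sizes $m_0$, $m_1+m_0$ and $m_2+m_1$. Let $\mathcal V_j$ be the span of group $j$, and let $\Pi_j$ be the projection onto $\mathcal V_j$. The matrix
$$D:=\Pi_2-N\Pi_1+N^2\Pi_0$$
is block diagonal. It has at most $nb$ nonzero entries, each of modulus at least $1/b$, and
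$$\|D\|_1=b(3m_2+2m_1)\le5bm.\tag{5.6}$$

Choose the following independently, each from the Haar distribution:

- orthonormal bases $P_0$ of $\mathcal V_0$, $[P_1,Q_0]$ of $\mathcal V_1$ and $[P_2,Q_1]$ of $\mathcal V_2$;
- two frames $[Q_2,R_0,R_1,R_2]$ and $[Q_2',R_0',R_1',R_2']$ in the second half.

Each matrix with subscript $j$ has $m_j$ columns. Put $Q_0':=Q_0$ and $Q_1':=Q_1$. Let $\bar T$ be the tangent space associated with the span of all $P_j,Q_j,R_j$ and the span of all $P_j,Q_j',R_j'$.

Define acute angles by $\sin^2\alpha_0=\sin^2\alpha_1=1/(N+1)$ and $\sin^2\alpha_2=\zeta$, and set
$$U_j:=P_j\cos\alpha_j+Q_j\sin\alpha_j,\qquad V_j:=P_j\cos\alpha_j+Q_j'\sin\alpha_j,$$
$$M_j:=(Q_j\cos\alpha_j-P_j\sin\alpha_j)(Q_j'\cos\alpha_j-P_j\sin\alpha_j)^T.$$
For $\beta\in[0,1]$, the matrix
$$Z:=\sum_{j=0}^1(U_jR_j'^T+R_jV_j^T)+\sqrt{1-\beta^2}\,(U_2R_2'^T+R_2V_2^T)+\beta(R_2R_2'^T-U_2V_2^T)$$
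is a partial isometry of rank at most $6m$. Its column space is spanned by the $U_j,R_j$, and its row space by the $V_j,R_j'$. Denote its tangent space by $T$. The $M_j$ are partial isometries in $T^\perp$, with mutually orthogonal column spaces and mutually orthogonal row spaces.

We use two versions of the construction.

**(a)** Take $\beta=\zeta/(1-\zeta)$, $A^*=SZ+\sigma M_2$ and $Y=Z+M_2$. The signs are fair, so $W=0$.

**(b)** Take $\beta=0$, $A^*=SZ$, $W=Q_2Q_2'^T$ and $Y=Z+W$. Here $\rho>0$, and an outlier at $(i,j)$ is positive with probability $\frac12\big(1-W_{ij}/(\tau p\rho)\big)$.

Call a matrix *flat* if its entries are $O(\tau\log^{-3/2}n)$.

**LEMMA 5.3.** *The frames can be chosen so that the following hold in both versions.*

1. *$\bar T$ has order $9m$ and leverage $O(1/b)$. The matrices $Y$ and $W$ and the polar factor of $A^*$ are flat. Also, $\|Y\|_*\le7m$ and $m\le\|Y\|_F^2\le7m$.*
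2. *$P_{T^\perp}(D/\zeta-Y)$ equals $0$ in version (a) and $\zeta M_2$ in version (b).*
3. *There is a flat matrix $B$ with $\|B\|_F^2=\|Y\|_F^2-m+o(m)$ such that, for all $H$,*
$$f_Z(H)+\langle W,H\rangle\ge\langle B,H\rangle+\|P_{\bar T^\perp}H\|_*-\zeta\langle\Pi_0,H\rangle.\tag{5.7}$$

*Proof.* We fix a realization for which all the applications of Lemma 2.2 below hold.

The frames in the first half have rows of norm at most $b^{-1/2}$. Those in the second half have rows of norm $O(\sqrt{m/n})=O(b^{-1/2})$. This gives the leverage of $\bar T$. By assertion 1 of Lemma 2.2, the product of a frame in the second half with an independent frame from our list has entries $O(\sqrt{\log n/(bn)})$, and is therefore flat.

When $Y$, $W$ and the polar factor of $A^*$ are expanded, every term is such a product, except possibly a multiple of $P_2P_2^T$. In version (b) there is no such multiple. In version (a) the polar factor is $Y$, and the coefficient is $-\beta(1-\zeta)+\zeta=0$. In both versions, $Y$ is the sum of $Z$ and a partial isometry of rank $m$ orthogonal to $Z$ in the trace inner product. This proves assertion 1.

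Next, we have
$$P_{T^\perp}(P_jP_j^T)=M_j\sin^2\alpha_j,\qquad P_{T^\perp}(Q_jQ_j'^T)=M_j\cos^2\alpha_j,$$
and
$$D=P_2P_2^T-(NP_1P_1^T-Q_1Q_1^T)+N(NP_0P_0^T-Q_0Q_0^T).$$
Both brackets lie in $T$, because $N\sin^2\alpha_j=\cos^2\alpha_j$ for $j=0,1$. Hence $P_{T^\perp}D=\zeta M_2$. On the other hand, $P_{T^\perp}Y$ is $M_2$ in version (a) and $(1-\zeta)M_2$ in version (b). This proves assertion 2.

For assertion 3, define
$$B:=Y-M_2+\omega(M_1-M_0)+\zeta\Pi_0.$$
Then $B-\zeta\Pi_0-W=Z+X$, where $X=\omega(M_1-M_0)$ in version (a) and $X=\omega(M_1-M_0)-M_2$ in version (b). In both cases $X\in T^\perp$ and $\|X\|\le1$. These two properties are preserved when we add any element of $\bar T^\perp$ of spectral norm at most one. Thus (5.7) follows from (2.2).

To prove that $B$ is flat, let $j\in\{0,1\}$ and note that $\dim\mathcal V_{j+1}=(N+1)m_j$. Lemma 2.2, applied in the indicator bases, gives
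$$\Big\|Q_jQ_j^T-\frac{\Pi_{j+1}}{N+1}\Big\|_\infty\le\frac K{b(N+1)}\sqrt{\frac{\log n}{m_j}},\qquad\|P_jQ_j^T\|_\infty\le\frac Kb\sqrt{\frac{\log n}{(N+1)m_j}}.$$
The first matrix becomes flat on multiplication by $\omega$, and hence also by $\zeta$. The second becomes flat on multiplication by $\omega\sin\alpha_j=\zeta\sqrt{N+1}$.

Recall that $P_{j+1}P_{j+1}^T=\Pi_{j+1}-Q_jQ_j^T$, and put $\zeta':=\zeta N/(N+1)$. Up to flat matrices, we therefore have
$$M_2\equiv\zeta'\Pi_2,\qquad\omega M_1\equiv\zeta'\Pi_1+\zeta'\Pi_2,\qquad\omega M_0\equiv\zeta\Pi_0+\zeta'\Pi_1.$$
All these terms cancel in $B$, so $B$ is flat.

Finally, $\langle Y,M_2\rangle=(1+O(\zeta))m$ gives $\|Y-M_2\|_F^2=\|Y\|_F^2-m+o(m)$. The remaining terms of $B$ satisfy
$$\|\omega(M_1-M_0)\|_F^2=\omega\zeta b(N+1)^2\le4\zeta m,\qquad\|\zeta\Pi_0\|_F^2=\zeta^2b.$$
Both quantities are $o(m)$, which completes the proof. □

### 5.3. Error bounds.

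By assertion 2, a sparse correction allows the estimator to move along $-Y$ almost within $T$. By assertion 3, it cannot obtain the same decrease of the objective unless its error is large on the support of $\Pi_0$. We now make this comparison precise.

**THEOREM 5.4.** *Fix $p\in(0,1]$ and $\kappa>0$, and let $\tau=\kappa/\sqrt n$. There are $c,\rho_0,K_0>0$ such that the following holds for fixed $\rho\le\rho_0$, large $n$ and $8\log^4n\le r\le cn/\log^4n$. In each of the two settings*

*(a) $\rho\ge0$, the signs are fair, and the nonzero singular values of $A^*$ are $\sigma$ and $\sigma n^{10}$;*

*(b) $\rho>0$, the signs have suitably chosen biases of size $O(\log^{-3/2}n)$, and all nonzero singular values of $A^*$ are equal,*

*there is a deterministic $A^*$ of rank at most $r$ that satisfies (1.3) with $\mu\cdot\mathrm{rank}(A^*)=O(n/\log^3n)$ and has the following properties w.h.p.*

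1. *For all $\delta\in[\|P_\Omega F\|_F,\sigma n^2]$, every solution of (1.1) satisfies*
$$\|\hat A-A^*\|_F\ge\frac{c\,r\delta}{\log^6n}.$$
2. *For all $\nu$ with $h:=\tau\nu\in[K_0\sigma,\sigma n^3]$, every solution of (1.2) satisfies*
$$\|\hat A-A^*\|_F\ge\frac{c\,hrn}{\log^6n}.$$

*Proof.* Take $A^*$ from Section 5.2. The claims about incoherence and about the biases follow from assertion 1 of Lemma 5.3. We work on the event of Lemma 5.2 for $\bar T$ and $k=9m$. By Chebyshev's inequality we may also assume that $\|P_\Omega Y\|_F^2=(p+o(1))\|Y\|_F^2$.

For $h\in[K_0\sigma,\sigma n^3]$, put
$$\bar H_h:=\lambda(D/\zeta-Y),\qquad J_h(H):=f_Z(H)+\langle W,H\rangle+\mathcal D_h(H).$$

We first bound $J_h(\bar H_h)$. Let $Z^*$ be the polar factor of $A^*$. By assertion 2 of Lemma 5.3, in both versions,
$$f_Z(\bar H_h)-\lambda\langle W,Y\rangle\le-\lambda\|Y\|_F^2+(\lambda/\zeta)\langle Z^*,D\rangle+\lambda\zeta m.$$
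The function $\langle W,\cdot\rangle+\mathcal D_h$ is $\tau$-Lipschitz in $\|\cdot\|_1$, and $\|Z^*\|_\infty\le\tau$. Hence
$$J_h(\bar H_h)\le-\lambda\|Y\|_F^2+\mathcal D_h(-\lambda Y)+2\tau(\lambda/\zeta)\|D\|_1+\lambda\zeta m.$$
Using (5.2) and (5.6), we obtain
$$J_h(\bar H_h)\le-\frac\lambda2\|Y\|_F^2+(0.12+o(1))\lambda m.\tag{5.8}$$
On the other hand, (5.7) and (5.3) give, for every $H$,
$$J_h(H)\ge-\frac\lambda2\|Y\|_F^2+(0.41-o(1))\lambda m-\zeta\langle\Pi_0,H\rangle.\tag{5.9}$$

Suppose now that $A^*+H$ is at least as good as $A^*+\bar H_h$ for the Huber objective, that is,
$$\|A^*+H\|_*+\langle W,H\rangle+\mathcal D_h(H)\le\|A^*+\bar H_h\|_*+\langle W,\bar H_h\rangle+\mathcal D_h(\bar H_h).\tag{5.10}$$
We have $\|A^*-SZ\|_*\le\sigma m=o(\lambda m)$ and $\|\bar H_h\|_F\le Khn^2\le K\sigma n^5$. Thus Lemma 2.1 yields $J_h(H)\le J_h(\bar H_h)+o(\lambda m)$. By (5.8) and (5.9), $\zeta\langle\Pi_0,H\rangle\ge\lambda m/4$. Since $\|\Pi_0\|_F=\sqrt b$, we conclude that
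$$\|H\|_F\ge\frac{\lambda m}{4\zeta\sqrt b}=\frac{hmn}{800p\kappa^2b^{3/2}}\ge\frac{c\,hrn}{\log^6n}.\tag{5.11}$$
The error of any solution of (1.2) satisfies (5.10). This proves assertion 2.

For assertion 1, consider the continuous function
$$d(h):=\|P_\Omega[F+E^*-\bar H_h]_h\|_F.$$
We examine it at both ends of the range of $h$. At $h_0:=K_0\sigma$, the subadditivity of $|[\cdot]_{h_0}|$ gives
$$d(h_0)\le\|P_\Omega[F]_{h_0}\|_F+h_0\sqrt{|\Gamma|}+\frac{h_0}{\tau p}\|Y\|_F+h_0\sqrt{nb}.$$
By the law of large numbers, w.h.p. $\|P_\Omega F\|_F=(1+o(1))\sigma n\sqrt p$, and the first term is at most $(1-\gamma)\|P_\Omega F\|_F$ for some $\gamma=\gamma(K_0)>0$. The second term is at most $K_0\sigma n\sqrt{2\rho_0}$ w.h.p. The last two terms are $o(\sigma n)$. After decreasing $\rho_0$, we have $d(h_0)\le\|P_\Omega F\|_F$.

At $h=\sigma n^3$, the entries of $\bar H_h$ on the support of $D$ have modulus at least $chn/b^2$. W.h.p. this support meets $\Omega\setminus\Gamma$ and $\|F\|_\infty\le\sigma n$. Hence $d(\sigma n^3)\ge\sigma n^3$.

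Thus every $\delta$ in the stated range equals $d(h)$ for some $h\in[K_0\sigma,\sigma n^3]$, and $\delta\le hn$. For this $h$, assertion 1 of Lemma 3.1 holds with equality at $X=F+E^*-\bar H_h$. Consequently, the error of any solution of (1.1) satisfies (5.10). Assertion 1 follows from (5.11). □

Taking the largest admissible rank, we obtain the sharpness of (1.5).

**COROLLARY 5.5.** *Let $p=1$, $\tau=1/\sqrt n$ and $\delta=\|F\|_F$. Let the outliers be absent, or have fair signs and a small fixed rate. There are matrices $A^*$ satisfying (1.3) and (1.4) for which, w.h.p., every solution of (1.1) satisfies*
$$\|\hat A-A^*\|_F\ge\frac{c\,n\delta}{\log^{10}n}.$$

**Remark.** Without outliers, the data matrix in this corollary is at distance $\delta$ from $A^*$. Solving (1.1) therefore makes the error larger by a factor $n^{1-o(1)}$. The proof shows that an error of this size already occurs on the $b^3=O(\log^{12}n)$ entries in the support of $\Pi_0$.

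Lemma 5.2 also shows that the linear dependence on the rank in assertion 2 of Theorem 5.4 is correct.

**THEOREM 5.6.** *Let $p,\kappa,\tau,\rho_0,K_0$ be as in Theorem 5.4, let $\rho\le\rho_0$, and let the signs be fair. Let $A^*$ be any fixed matrix of rank $r\ge1$ that satisfies (1.3) with $\mu r\le n/\log^2n$. Then w.h.p., for all $h=\tau\nu\in[K_0\sigma,\sigma n^3]$, every solution of (1.2) satisfies*
$$\|\hat A-A^*\|_F\le Khrn\sqrt{\log n}.$$

*Proof.* Let $Z$ be the polar factor of $A^*$, let $T$ be its tangent space, and suppose that $H:=\hat A-A^*\ne0$. Optimality and the subgradient inequality give $f_Z(H)+\mathcal D_h(H)\le0$. For large $n$, the matrix
$$B:=Z-\tfrac12\tau\theta^2H/\|H\|_F$$
is admissible in (5.3) with $k=r$. Therefore $\frac12\tau\theta^2\|H\|_F\le3\lambda r$, which is the assertion. □

## 6. Conclusions.

The hypotheses that guarantee exact recovery do not protect the models (1.1) and (1.2) against Gaussian noise. Under the usual tuning, the factor $n$ in (1.5) is attained up to logarithms. With large outliers and rank well above $\sqrt n$, no choice of the parameters gives the oracle rate uniformly over incoherent matrices. These statements concern exact minimizers, so a better solver cannot remove the effect.

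The results are asymptotic and concern the worst case. Each example has either singular values below the noise level or slightly biased outlier signs. They therefore do not conflict with the experiments in [12, 16] or with the theorem in [6]. We have not proved an upper bound of order $\sigma\sqrt{rn}$ below rank $\sqrt n$, and we have not determined the exact powers of the logarithms. We also leave open whether the lower bound $\sigma r^{3/2}$ for arbitrary tuning can be raised to the order $\sigma rn$, up to logarithms, that we found for the usual tuning.
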